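\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ht}{\widetilde{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lat}{Lat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}
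\title[Regular random matrices and invariant projections]
{Regular random matrices and the invariant\\ projections of their limit operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Call a complex $n\times n$ random matrix regular if it has a density $e^{-V}$, where the Hessian of $V$ is bounded from above by a fixed multiple of $n$. Let $Z$ be the limit in *-moments, in probability, of regular matrices whose norms are bounded with high probability. We find all invariant projections of $Z$ in $W^*(Z)$. They are in bijection with the positive measures dominated by the Brown measure of $Z$, and all of them are hyperinvariant. The result applies to the operators $\zeta(g)$ built from continuous circular systems whenever $|g|$ is bounded and bounded away from zero. It also applies to every sum $x+c$, where $c$ is circular and $x$ is *-free from $c$ and has matrix approximants. For the matrices themselves we show that, with high probability and up to a small error in the normalized Hilbert--Schmidt norm, an invariant subspace depends only on the macroscopic distribution of its eigenvalues, and every almost invariant subspace is close to an invariant one.
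\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Voiculescu \cite{V1}, square matrices with i.i.d.\ complex Gaussian entries converge in *-moments to a circular operator. Gaussian matrices with unequal variances were treated by Shlyakhtenko \cite{Sh}. Lenczewski \cite{L} realized their non-Hermitian limits as integrals of continuous circular systems,
$$
\zeta(g)=\int_{[0,1]^2}^{\oplus}g(x,y)\zeta(x,y)\,dxdy,
$$
where $|g|^2$ is the variance profile, and expressed the *-moments of $\zeta(g)$ in terms of colored noncrossing pair partitions. As he recalls, a large part of the interest in operators of this type comes from the invariant subspace problem.

Much is known about the existence of invariant subspaces in this setting. Dykema and Haagerup constructed the spectral subspaces of DT-operators, including the circular operator \cite{DH1}, and a continuous chain of hyperinvariant subspaces of the triangular operator \cite{DH2}. Dykema \cite{D} found hyperinvariant subspaces for many other triangular profiles. Haagerup and Schultz \cite{HS2} assigned a hyperinvariant projection $P(S)$ to every operator $Z$ in a $\mathrm{II}_1$ factor and every Borel set $S\subset\C$. Its trace is $\mu(S)$, where $\mu$ is the Brown measure of $Z$.

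These results do not say what other invariant projections there are, and no uniform answer is possible. An invariant projection in the factor generated by $Z$ need not be hyperinvariant \cite[Section 2]{D}. Recent preprints give nonzero quasinilpotent elements of a $\mathrm{II}_1$ factor with no nontrivial invariant projection in that factor \cite{O} (see also \cite{MT}).

In this paper we give the complete list for a large class of operators, which we call {\it regular}. They are the limits of random matrices whose densities $e^{-V}$ satisfy an upper bound of order $n$ on the Hessian of $V$. We assume no independence, unitary invariance or convexity of $V$. The class contains $\zeta(g)$ for every bounded measurable $g$ with $\operatorname{ess\,inf}|g|>0$. It also contains $x+\sqrt{t}\,c$ for every $t>0$, where $x$ is any operator with matrix approximants and $c$ is a circular operator *-free from $x$.

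For an invariant projection $q$, let $\nu_q$ be the Brown measure of the restriction of $Z$ to $q$, normalized to have mass $\tau(q)$. We prove in Theorem \ref{main} that, for regular $Z$, the map $q\mapsto\nu_q$ is a lattice isomorphism and a homeomorphism
$$
\{q\in W^*(Z):\;q=q^*=q^2,\;Zq=qZq\}\;\cong\;\{\nu:\;0\leq\nu\leq\mu\},
$$
and that the left-hand side is the lattice of all hyperinvariant subspaces of $Z$. The projections of Haagerup and Schultz give only the extreme points $\nu=\mu|_S$. There is, for instance, exactly one invariant projection with $\nu_q=\mu/2$.

Theorem \ref{matrices} is the counterpart of this result for regular matrices of bounded norm. With high probability, and simultaneously for all $2^n$ invariant subspaces, the projection onto such a subspace is nearly determined by the macroscopic distribution of the corresponding eigenvalues. Moreover, every almost invariant projection is close to an invariant one. In particular, if the eigenvalues are divided into two groups by tossing a fair coin, then the two groups of eigenvectors span complementary subspaces of $\C^n$, and yet the orthogonal projections onto them satisfy
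$$
\frac1n\Tr\big((q_n-q_n')^2\big)\longrightarrow 0
$$
in probability. In contrast, two individual eigenvectors of a Ginibre matrix with well separated eigenvalues are almost orthogonal \cite{BZ,BD}. The closest operator result known to us is that of Dykema and Krishnaswamy-Usha \cite{DK}, who found a set $S$ for which the smallest angle between $P(S)$ and $P(\C\setminus S)$ vanishes when $Z$ is circular.

The main difficulty is that, unlike a DT-operator, a regular operator comes with no explicit triangular model. We do not know the *-distributions of its restrictions and quotients, and we never compute them. We use only the fact that the Jacobian of the partial Schur decomposition is the squared modulus of a polynomial, so that its logarithm is plurisubharmonic. This gives a family of bounded {\it annihilation operators} on every quotient of $Z$, with bounds which do not depend on the quotient. Their relations force all approximate eigenvectors with a given typical eigenvalue to define almost the same state. Two invariant projections can then be compared by exchanging small pieces of one for small pieces of the other.

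Several tools are borrowed. The integration by parts is that of H\"ormander \cite{H}; its use for weights given by holomorphic functions is in the spirit of Carlen \cite{C}. Our derivations are free difference quotients of Voiculescu \cite{V2}, and their partial traces were estimated, in a different norm, by Dabrowski \cite{Da}. The regularization of determinants by Gaussian noise is due to \'Sniady \cite{Sn}, and the use of resolvents in $L^p$ for $p<1$ is taken from \cite{HS2}. For deformed matrices with i.i.d.\ entries, sharp results on the states defined by singular vectors can be found in \cite{CEHS}, and eigenvectors of i.i.d.\ matrices are studied in \cite{DYYY}. Our statement of this type is qualitative, but it holds uniformly over all quotients by invariant subspaces. We obtain no rates of convergence, and our theorems do not cover the triangular operator.

Section 2 contains the facts about Brown measures which we need. Regular matrices and operators are introduced in Section 3. In Section 4 we approximate invariant flags of the limit operator by exactly invariant flags of matrices. The annihilation operators are constructed in Section 5 and applied to approximate eigenvectors in Section 6. The lattice of invariant projections is determined in Section 7, and Section 8 is devoted to random matrices.

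Throughout, $\M$ is a von Neumann algebra with a faithful normal tracial state $\tau$. The trace on a corner $e\M e$ is never renormalized, and functions of elements of a corner are computed in that corner. On $M_n(\C)$ we use $\tr=n^{-1}\Tr$, and $\|\cdot\|_2$ refers to $\tau$ or $\tr$. Inner products are linear in the first variable. By $G$ we denote an $n\times n$ matrix with i.i.d.\ centered complex Gaussian entries of variance $1/n$.

\section{Brown measures and invariant projections}

\begin{Definition}
For $Z\in\M$, let $\Lat_\M(Z)$ be the lattice of projections $q\in\M$ which are {\it invariant}, that is, $Zq=qZq$. A {\it segment} is a projection $e=q'-q$, where $q\leq q'$ are invariant. A {\it flag} is a tuple $(e_1,\ldots,e_m)$ of nonzero projections with sum $1$ such that all $e_1+\cdots+e_i$ are invariant. For a segment $e$, let $\nu_e$ be the Brown measure \cite{B} of $eZe$ in $e\M e$. It has mass $\tau(e)$ and is determined by
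$$
\int\log|z-\lambda|\,d\nu_e(z)=\tau(\log|e(Z-\lambda)e|),\qquad\lambda\in\C.
$$
We write $\mu=\nu_1$.
\end{Definition}

The following facts will be used.
\begin{enumerate}
\item[(B1)]
The functional $\tau\log|\cdot|$ is additive on products, also for affiliated operators with $\tau\log^+|\cdot|<\infty$. Its value on a block triangular operator is the sum of its values on the diagonal blocks \cite{B,HS1}. Hence $\nu_{q'-q}=\nu_{q'}-\nu_q$ and $0\leq\nu_e\leq\mu$.
\item[(B2)]
For a Borel set $S$ there is a largest invariant projection $P(S)$ whose measure is concentrated on $S$. It is hyperinvariant, it belongs to $W^*(Z)$, and $\nu_{P(S)}=\mu|_S$ \cite[Theorem 1.1]{HS2}. More generally, $\nu_{q\wedge P(S)}=\nu_q|_S$ for every invariant $q$ \cite[Theorem 2.2.6]{DK}.
\item[(B3)]
If $q,q'$ are invariant and $\nu_q\perp\nu_{q'}$, then $\nu_{q\vee q'}=\nu_q+\nu_{q'}$. Indeed, the left-hand side dominates both summands and has mass at most $\tau(q)+\tau(q')$.
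\item[(B4)]
Brown's version of the Weyl inequality \cite{B} gives, for $s>0$,
$$
\int\log(|z-\lambda|^2+s)\,d\nu_e(z)\leq\tau\log(|e(Z-\lambda)e|^2+s).
$$
\item[(B5)]
If $A$ and $B$ have Brown measures $\mu_A$ and $\mu_B$, then
$$
(\tau\otimes\tau)\log|A\otimes1-1\otimes B|\leq\iint\log|z-w|\,d\mu_A(z)d\mu_B(w).
$$
Indeed, by \cite[Theorem 2.3]{HS2}, a bounded sequence of operators similar to $A$ converges in *-moments to a normal operator with distribution $\mu_A$, and likewise for $B$. The left-hand side is invariant under similarities and upper semicontinuous.
\item[(B6)]
If $F(z)$ is a column of two operators depending affinely on $z\in\C$ and $F^*F$ is invertible, then $\tau\log F^*F$ is subharmonic. In fact, applying $\partial_z\partial_{\bar z}$ gives
$$
\tau\big((F^*F)^{-1}F'^*(1-F(F^*F)^{-1}F^*)F'\big)\geq0 .
$$
\end{enumerate}

\section{Regular matrices and regular operators}

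\begin{Definition}
Let $\kappa>0$. A random $n\times n$ matrix is {\it $\kappa$-regular} if it has a density $\rho$ with respect to the Lebesgue measure on $M_n(\C)$ such that
$$
W\mapsto\log\rho(W)+\kappa n\Tr(W^*W)
$$
is a finite convex function.
\end{Definition}

\begin{Example}\label{examples}
The following matrices are regular.
\begin{enumerate}
\item
If $Y$ is any random matrix independent of $G$, then $Y+\sqrt t\,G$ is $1/t$-regular, since mixtures of log-convex functions are log-convex. This includes all matrices with independent complex Gaussian entries of variances at least $t/n$.
\item
A matrix with independent entries $x_{ij}/\sqrt n$ is $\kappa$-regular if each $x_{ij}$ has a density $e^{-V_{ij}}$ on $\C$ with $\operatorname{Hess}V_{ij}\leq2\kappa$.
\item
A matrix with density proportional to $\exp(-n\Tr V(W,W^*))$ is $\kappa$-regular if the Hessian of $\Tr V$ is at most $2\kappa$.
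\end{enumerate}
\end{Example}

\begin{Definition}\label{regular}
We say that $Z$ is {\it regular in} $\M$ if there is $\kappa>0$ with the following property. For every finite tuple $y$ in $\M$ there are, for infinitely many $n$, a $\kappa$-regular matrix $Z_n$, a tuple $y_n$ of random $n\times n$ matrices and an event $\Omega_n$, such that
\begin{enumerate}
\item $\log\PP(\Omega_n)=o(n^2)$,
\item the operator norms of $Z_n$ and $y_n$ are bounded on $\Omega_n$, uniformly in $n$,
\item each mixed *-moment of $(Z_n,y_n)$ under $\tr$ converges to that of $(Z,y)$, uniformly on $\Omega_n$.
\end{enumerate}
\end{Definition}

\begin{Remark}\label{generators}
We make two comments on this definition.
\begin{enumerate}
\item
If $\M$ is generated by $Z$ and a finite tuple $y$, it suffices to check the condition for that tuple. Other elements are approximated in $\|\cdot\|_2$ by polynomials with the help of the Kaplansky density theorem. One evaluates these polynomials at $(Z_n,y_n)$, truncates the singular values and uses a diagonal argument. In particular, if $\kappa$-regular matrices converge to $Z$ in *-moments in probability, and their norms are bounded by a constant with probability tending to one, then $Z$ is regular in $W^*(Z)$.
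\item
Multiplication of a matrix by $t>0$ replaces $\kappa$ by $\kappa/t^2$. The assertions of Theorem \ref{main} are not affected by such a rescaling. Therefore, in Sections 5--7 we assume that $Z$ is regular in $\M$ with $\kappa=1/2$.
\end{enumerate}
\end{Remark}

\begin{Lemma}\label{hormander}
Let $\E$ refer to a probability density $\exp(\psi(z)-\sigma|z|^2)$ on $\C^d$, where $\psi$ is plurisubharmonic and $\sigma>0$. Let $F,v_1,\ldots,v_d$ be smooth bounded functions with bounded first derivatives, and let $\partial_\alpha=\partial/\partial z_\alpha$. Then
$$
2\re\sum_\alpha\E\,\partial_\alpha F\,\overline{v_\alpha}\leq\E|F|^2+\sigma\sum_\alpha\E|v_\alpha|^2+\sum_{\alpha,\beta}\E\,\partial_\beta v_\alpha\,\overline{\partial_\alpha v_\beta}.
$$
\end{Lemma}
\begin{proof}
First let $\psi$ be smooth and let $v$ have compact support. Put $\phi=\sigma|z|^2-\psi$. The formal adjoint of $\partial_\alpha$ in $L^2(e^{-\phi})$ is $\partial_\alpha^*=-\bar\partial_\alpha+\bar\partial_\alpha\phi$, and $[\partial_\beta,\partial_\alpha^*]=\partial_\beta\bar\partial_\alpha\phi$. The left-hand side is at most $\|F\|^2+\|\sum\partial_\alpha^*v_\alpha\|^2$, and
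$$
\Big\|\sum_\alpha\partial_\alpha^*v_\alpha\Big\|^2=\sum_{\alpha,\beta}\langle(\partial_\beta\bar\partial_\alpha\phi)v_\alpha,v_\beta\rangle+\sum_{\alpha,\beta}\langle\partial_\beta v_\alpha,\partial_\alpha v_\beta\rangle .
$$
The matrix $(\partial_\beta\bar\partial_\alpha\phi)$ is at most $\sigma$, which gives the inequality. A general $\psi$ is a decreasing limit of smooth plurisubharmonic functions, so dominated convergence applies. Finally, a general $v$ is multiplied by cutoff functions which increase to $1$ and whose gradients tend uniformly to zero.
\end{proof}

As a first consequence we get a weak Wegner estimate. For much sharper bounds in the case of independent entries, see \cite{EJ}.

\begin{Lemma}\label{wegner}
If $W$ is $\kappa$-regular, then for all $\lambda\in\C$ and $s>0$,
$$
\E\tr\log(1+s|W-\lambda|^{-2})\leq3(\kappa s)^{1/3}.
$$
\end{Lemma}
\begin{proof}
Since $W-\lambda$ is $\kappa$-regular, we can take $\lambda=0$. Lemma \ref{hormander} with constant $v$ gives $|\E\,\partial_\alpha F|^2\leq\kappa n\,\E|F|^2$. Let $H=(W^*W+s)^{-1}$ and $\Ht=(WW^*+s)^{-1}$. The derivative of $(WH)_{ij}$ with respect to $W_{ij}$ is $s\Ht_{ii}H_{jj}$. Summing over $i,j$ and using the Cauchy--Schwarz inequality, we get
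$$
s\,\E(\tr H)^2\leq(\kappa\,\E\|WH\|_2^2)^{1/2}\leq(\kappa\,\E\tr H)^{1/2}.
$$
Thus $\E\tr H\leq\kappa^{1/3}s^{-2/3}$, and it remains to integrate in $s$.
\end{proof}

\section{Invariant flags}

A flag of $Z$ gives only almost invariant flags of the approximating matrices. We show that exactly invariant flags can be found nearby, at a subexponential cost in probability.

Fix $m$. By a {\it resolution} we mean a tuple $\ff=(f_1,\ldots,f_m)$ of projections in $M_n(\C)$ with sum $1$. The distance between two pairs $(W,\ff)$ and $(W',\ff')$ is the square root of $\|W-W'\|_2^2+\sum_i\|f_i-f_i'\|_2^2$. Let $\mathcal X_n$ be the set of pairs for which $W$ is upper block triangular with respect to $\ff$. Let $\sigma_n$ be the measure on $\mathcal X_n$ given by the Lebesgue measure in $W$ and the counting measure in $\ff$. Almost every $W$ has distinct eigenvalues and therefore occurs in exactly $m^n$ pairs.

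We recall the partial Schur decomposition. Fix a resolution $\ff^0$. Let $\mathfrak n$ be the space of strictly lower block triangular matrices, and let $\Pi$ be the orthogonal projection onto the upper block triangular matrices, diagonal blocks included. To $\theta\in\mathfrak n$ and $U=\Pi U$ we assign
\begin{equation}\label{chart}
W=(1+\theta)U(1+\theta)^{-1}
\end{equation}
and the resolution $\ff$ whose chain of subspaces is the image under $1+\theta$ of that of $\ff^0$. This map is injective and covers almost all pairs with the same ranks as $\ff^0$.

The differential of \eqref{chart} is $dU+[(1+\theta)^{-1}d\theta,U]$, followed by a conjugation. The conjugation and the multiplication by $(1+\theta)^{-1}$ on $\mathfrak n$ have determinant one. Hence the complex Jacobian is the determinant of
$$
L_U:\mathfrak n\to\mathfrak n,\qquad L_U\theta=(1-\Pi)[\theta,U].
$$
If the blocks are ordered by their distance from the diagonal, then $L_U$ is triangular, with diagonal parts $\theta_{ji}\mapsto\theta_{ji}U_{ii}-U_{jj}\theta_{ji}$. Thus
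$$
d\sigma_n=J\,d\theta\,dU,\qquad J=\prod_{i<j}\prod_{z,w}|z-w|^2,
$$
where $z$ and $w$ run over the eigenvalues of $U_{ii}$ and $U_{jj}$, or equivalently of $f_iWf_i$ and $f_jWf_j$. Note that $\ff$ depends only on $\theta$, and $W$ is linear in $U$. Therefore, conditionally on $\ff$, the measure $\sigma_n$ is proportional to $J\,dW$ on the matrices which are upper block triangular with respect to $\ff$. On this space, $J$ is the squared modulus of a polynomial, namely of a product of resultants.

Let $p_t$ denote the density of $\sqrt t\,G$.

\begin{Lemma}\label{lifting}
Let $(e_1,\ldots,e_m)$ be a flag of $Z$. If $m>1$, assume that
\begin{equation}\label{energy}
\iint\log|z-w|\,d\mu(z)d\mu(w)>-\infty .
\end{equation}
For any $\delta,B>0$ there is $t>0$ with the following property. Suppose that deterministic matrices $W_n$ with $\|W_n\|\leq B$ and resolutions $\ff_n$ converge jointly in *-moments to $(Z,e_1,\ldots,e_m)$. Let $\mathcal N_n$ be the set of points of $\mathcal X_n$ within distance $\delta$ of $(W_n,\ff_n)$. Then, for all large $n$,
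$$
\int_{\mathcal N_n}p_t(W-W_n)\,d\sigma_n\geq e^{-\delta n^2}.
$$
\end{Lemma}
\begin{proof}
Use the coordinates \eqref{chart} with $\ff^0=\ff_n$. Put $U_0=\Pi W_n$ and $L=L_{U_0}$, and note that $\|W_n-U_0\|_2\to0$. For $\eps,t\in(0,1)$, let $\theta$ be a centered complex Gaussian vector in $\mathfrak n$ with covariance $\frac tn(L^*L+\eps)^{-1}$, independent of $G$, and let
$$
U=U_0-\Pi[\theta,U_0]+\sqrt t\,\Pi G .
$$
Let $\mathbb Q$ be the law of the resulting pair $(W,\ff)$. Computing the Gaussian entropy of $(\theta,U)$, we find that the relative entropy of $\mathbb Q$ with respect to the probability measure $\PP'=m^{-n}p_t(W-W_n)\sigma_n$ is
$$
\mathcal S=\log\det(L^*L+\eps)-\E\log J+n^2\big(t^{-1}\E\|W-W_n\|_2^2-1\big)+n\log m .
$$
We estimate the first three terms. The number
$$
I=\sum_{i<j}\iint\log|z-w|^2\,d\nu_{e_i}(z)d\nu_{e_j}(w)
$$
is finite by \eqref{energy}.

The operators $L$ converge in *-moments to a block triangular element $L_\infty$ of a corner of $\M\bar\otimes\M^{\rm op}$, with diagonal blocks $e_j\otimes e_iZe_i-e_jZe_j\otimes e_i$ for $i<j$. By (B1) and (B5), $(\tau\otimes\tau)\log|L_\infty|^2\leq I$. Hence we can fix $\eps$ such that
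$$
\lim_n n^{-2}\log\det(L^*L+\eps)\leq I+\delta/8 .
$$

Next, $\log J$ is plurisubharmonic in $\theta$, and the law of $\theta$ is invariant under multiplication by unimodular numbers. So $\E\log J$ can only decrease if we put $\theta=0$. The diagonal blocks of $U$ then become the independent matrices $(U_0)_{ii}+\sqrt t\,G_{ii}$. Let $\nu_i^n$ be their expected eigenvalue counting measures divided by $n$. Let $u_i^n(\lambda)$ and $u_i(\lambda)$ be the integrals of $\log|z-\lambda|^2$ with respect to $\nu_i^n$ and $\nu_{e_i}$. Lemma \ref{wegner} and (B6) give
$$
u_i^n(\lambda)\geq n^{-1}\Tr\log(|(U_0)_{ii}-\lambda|^2+s)-C_ts^{1/3}
$$
for all $s>0$. Letting first $n\to\infty$ and then $s\to0$, we see that $u_i^n(\lambda)\geq u_i(\lambda)-o(1)\log(2+|\lambda|)$, uniformly in $\lambda$. Consequently,
$$
\int u_i^n\,d\nu_j^n\geq\int u_i\,d\nu_j^n-o(1)=\int u_j^n\,d\nu_{e_i}-o(1)\geq\int u_j\,d\nu_{e_i}-o(1).
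$$
Summing over $i<j$, we obtain $\E\log J\geq n^2(I-o(1))$ for each fixed $t$.

Finally, adding a suitable independent centered Gaussian matrix to $\theta$ gives a matrix with the law of $\sqrt{t/\eps}\,G$. By Jensen's inequality, $\E\|\theta\|^k\leq C_k(t/\eps)^{k/2}$ for all $k\geq1$. Expanding \eqref{chart} and using $\theta^m=0$, we get
$$
W=U_0+L\theta+\sqrt t\,\Pi G+Y,\qquad\E\|Y\|^2\leq Ct^2,
$$
where $C$ depends only on $\eps,B,m$. Since $\E\|L\theta+\sqrt t\,\Pi G\|_2^2\leq t$, it follows that $t^{-1}\E\|W-W_n\|_2^2\leq1+C'\sqrt t+o(1)$.

Thus, for small $t$ and all large $n$, we have $\mathcal S\leq\delta n^2/3$. The same moment bounds give $\mathbb Q(\mathcal N_n)\geq1/2$. The assertion follows from the entropy inequality $\mathbb Q(\mathcal N_n)\log(1/\PP'(\mathcal N_n))\leq\mathcal S+\log2$.
\end{proof}

\section{Annihilation operators}

Recall that $Z$ is now regular in $\M$ with $\kappa=1/2$. Fix a flag $(e_1,\ldots,e_m)$ and indices $i\leq j$. Let $\A$ be the *-algebra generated by $Z$, the projections $e_k$, and the resolvents $(y^*y+s)^{-1}$, where $s>0$ and $y$ is a *-polynomial in $Z,e_1,\ldots,e_m$. We differentiate expressions in these generators according to the rules
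$$
\partial Z=e_i\otimes e_j,\qquad\partial Z^*=\partial e_k=0,\qquad\partial(y^{-1})=-y^{-1}(\partial y)y^{-1}
$$
and the Leibniz rule, where $y(a\otimes b)y'=ya\otimes by'$.

\begin{Proposition}\label{inequality}
These rules define a derivation $\partial:\A\to\A\otimes\A$, and
\begin{equation}\label{basic}
2\re\langle\partial F,a\otimes b\rangle\leq\|F\|_2^2+\|a\|_2^2\|b\|_2^2+2\re\langle a\otimes\partial b,\partial a\otimes b\rangle
\end{equation}
for all $F,a,b\in\A$.
\end{Proposition}
\begin{proof}
It suffices to prove \eqref{basic} for formal expressions. Indeed, if $F$ represents zero, then \eqref{basic} applied to all complex multiples of $F$ shows that $\partial F=0$. Replacing $a$ by $ae_i$ and $b$ by $e_jb$ changes neither of the inner products, so we can assume that $a=ae_i$ and $b=e_jb$. We assume for the moment that $m=1$ or that \eqref{energy} holds.

{\it Step 1: a lower bound for the density.}
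Apply Definition \ref{regular} to the flag. After a correction which is small in $\|\cdot\|_2$, its approximants are resolutions $\ff_n$. Let $\rho$ be the density of $Z_n$ and let $\xi=\nabla\log\rho$, which exists almost everywhere. By convexity,
$$
\log\rho(W'+Y)\geq\log\rho(W')+\re\Tr(\xi(W')^*Y)-\tfrac n2\Tr(Y^*Y).
$$
Exponentiate, multiply by $\exp(-\frac n2\Tr Y^*Y)$ and integrate over $Y$ and $W'$. The result is $\E\exp(\Tr(\xi^*\xi)/4n)\leq2^{n^2}$. Hence, after removing from $\Omega_n$ an event of probability at most $(2/e)^{n^2}$, we have $\Tr(\xi^*\xi)\leq4n^3$ on $\Omega_n$. Let $\mathcal D_n$ be the closure of the set of values of $(Z_n,\ff_n)$ on $\Omega_n$. For $(W',\ff')\in\mathcal D_n$ and $\|Y\|_2\leq1$ we then have
\begin{equation}\label{density}
\rho(W'+Y)\geq\rho(W')\exp(-3n^2\|Y\|_2).
\end{equation}

{\it Step 2: a measure on invariant flags.}
Let $d(W,\ff)$ be the distance from $\mathcal D_n$, and let $0<\delta<1$. Lemma \ref{lifting} applies, with the same $t$, to every sequence of points of the sets $\mathcal D_n$. Together with \eqref{density} it gives, for large $n$ and all $(W',\ff')\in\mathcal D_n$,
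$$
\int_{\{d\leq\delta\}}\rho(W)p_t(W-W')\,d\sigma_n\geq e^{-4\delta n^2}\rho(W').
$$
Integrating over $W'$, we get $\int_{\{d\leq\delta\}}\rho\,d\sigma_n\geq e^{-4\delta n^2}\PP(\Omega_n)$. Since $\delta$ is arbitrary, the measure
\begin{equation}\label{tilt}
\exp(-\tfrac12n^2d(W,\ff)^2)\,\rho(W)\,d\sigma_n
\end{equation}
has mass at least $e^{-o(n^2)}$. The set $\{d>\delta\}$ has mass at most $m^ne^{-\delta^2n^2/2}$. Thus $d\to0$ in probability under the normalization of \eqref{tilt}.

The function $n^2d^2-n\Tr(W^*W)$ is a minimum of affine functions of $W$, so it is concave, and $\log J$ is plurisubharmonic. Condition \eqref{tilt} on $\ff$ and on all blocks of $W$ except $f_iWf_j$, and choose an orthonormal basis adapted to $\ff$. The entries $z=(W_{\alpha\beta})$ of the remaining block then have a density $\exp(\psi(z)-n|z|^2)$ with $\psi$ plurisubharmonic.

{\it Step 3: integration by parts.}
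Fix $N>0$. Evaluate $F,a,b$ with $f_k$ in place of $e_k$ and with $W_N=W(1+W^*W/N)^{-1}$ in place of $Z$. Differentiate them according to $\partial W=f_i\otimes f_j$ and $\partial W^*=0$, so that
\begin{align*}
\partial W_N&=(1+WW^*/N)^{-1}f_i\otimes f_j(1+W^*W/N)^{-1},\\
\partial W_N^*&=-N^{-1}W_N^*f_i\otimes f_jW_N^* .
\end{align*}
All matrices which occur are bounded in norm and Lipschitz in $\|\cdot\|_2$ as functions of $(W,\ff)$, uniformly in $n$. If $\partial F=\sum F_1\otimes F_2$, then the derivative of $F_{kl}$ with respect to $W_{\alpha\beta}$ is $\sum(F_1)_{k\alpha}(F_2)_{\beta l}$.

Apply Lemma \ref{hormander} to $F_{kl}$ and $v_{\alpha\beta}=n^{-1}a_{k\alpha}b_{\beta l}$, sum over $k,l$, divide by $n$ and remove the conditioning. The first three terms become the expectations of the matrix versions of the first three terms of \eqref{basic}. In the last term, each of the two derivatives acts either on $a$ or on $b$. The two mixed cases give
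$$
n^{-3}\sum a_{k\alpha}(b_1)_{\beta\alpha'}(b_2)_{\beta'l}\,\overline{(a_1)_{k\alpha}(a_2)_{\beta\alpha'}b_{\beta'l}}=\langle a\otimes\partial b,\partial a\otimes b\rangle
$$
and its conjugate. In the other two cases the six indices form a single cycle, so the contribution is $O(n^{-2})$.

Now let $n\to\infty$. Since $d\to0$ in probability, all normalized traces converge boundedly in probability. We obtain \eqref{basic} for the expressions in which $Z$ is replaced by $Z(1+Z^*Z/N)^{-1}$. Letting $N\to\infty$ gives \eqref{basic} itself.

It remains to verify \eqref{energy}. For $e=1$, Corollary \ref{bounds}(1) below uses only the case $m=1$, which has been proved. With $s=1$ it gives $\int\log|z-\lambda|^2d\mu(z)\geq-3$ for all $\lambda$, and \eqref{energy} follows.
\end{proof}

\begin{Definition}
Let $\mathcal H=L^2(\A,\tau)$, on which $\A$ acts by left multiplication. For $y,F\in\A$ with $\partial F=\sum F_1\otimes F_2$, put
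$$
\partial_yF=\sum\tau(yF_1)F_2,\qquad\widehat y=(\partial_y(y^*))^* .
$$
The map $F\mapsto\partial_yF$, regarded as an operator in $\mathcal H$, is denoted by $D(y)$ and called an {\it annihilation operator}.
\end{Definition}

If $Z$ is circular and $m=1$, then $D(1)$ is a multiple of a free annihilation operator on the Fock space, which explains the name.

\begin{Corollary}\label{relations}
The operators $D(y)$ are bounded, $\|D(1)\|\leq\tau(e_i)^{1/2}$, and
\begin{align}
D(y)w&=D(yw)+\partial_yw,\label{rel1}\\
D(y)D(y)^*&\leq\|y\|_2^2+2\re D(\widehat y)\label{rel2}
\end{align}
for all $y,w\in\A$.
\end{Corollary}
\begin{proof}
Relation \eqref{rel1} is the Leibniz rule. For $a=y^*$, inequality \eqref{basic} reads
$$
2\re\langle D(y)F,b\rangle-\|F\|_2^2\leq\|y\|_2^2\|b\|_2^2+2\re\langle D(\widehat y)b,b\rangle .
$$
Taking $y=e_i$ gives the bound for $D(1)=D(e_i)$. Hence $D(y)=D(1)y-\partial_1y$ is bounded. Taking the supremum over $F$ gives \eqref{rel2}.
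\end{proof}

Every nonzero segment $e$ belongs to a flag, so we can take $e_i=e_j=e$. For $\lambda\in\C$ and $s>0$ we define, in the corner $e\M e$,
$$
X=e(Z-\lambda)e,\quad H=(X^*X+s)^{-1},\quad\Ht=(XX^*+s)^{-1},\quad R=HX^*,
$$
and we put $h=h_{e,\lambda}(s)=\tau(H)=\tau(\Ht)$. Then $\|R\|_2^2\leq h$ and $\partial X=e\otimes e$. Moreover,
\begin{equation}\label{derivatives}
\begin{aligned}
\partial H&=-R\otimes H,&\qquad\partial\Ht&=-\Ht\otimes R,\\
\partial R&=-R\otimes R,&\partial R^*&=s\Ht\otimes H.
\end{aligned}
\end{equation}

\begin{Corollary}\label{bounds}
For every nonzero segment $e$ and every $\lambda\in\C$,
\begin{enumerate}
\item $h_{e,\lambda}(s)\leq s^{-2/3}$ and $\tau\log(|X|^2+s)-\tau\log|X|^2\leq3s^{1/3}$ for $s>0$,
\item $h_{e,\lambda}(s^3)\geq\int(|z-\lambda|^2+s)^{-1}d\nu_e(z)-3$ for $0<s\leq1$.
\end{enumerate}
Moreover, $\mu$ has no atoms, and $q\mapsto\nu_q$ is continuous on $\Lat_\M(Z)$ from $\|\cdot\|_2$ to the weak topology.
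\end{Corollary}
\begin{proof}
By \eqref{derivatives}, $sh^2=\langle D(1)R^*,1\rangle\leq\|R\|_2\leq h^{1/2}$. This is the first bound in (1), and the second follows by integration. By (B4) and the inequality $\log(1+x)\geq x/(1+x)$,
$$
s\int\frac{d\nu_e(z)}{|z-\lambda|^2+s}\leq\int_0^sh_{e,\lambda}(s')\,ds'\leq3s+s\,h_{e,\lambda}(s^3),
$$
where we have split the integral at $s^3$. This proves (2). By (1), the logarithmic potential of $\mu$ is finite everywhere, so there are no atoms. Also by (1), the potential of $\nu_q$ is uniformly approximated by its regularizations, which depend continuously on $q$, locally uniformly in $\lambda$. This gives the last assertion.
\end{proof}

\section{Approximate eigenvectors}

The next result says that a polynomial in $Z$ and $Z^*$ is almost a scalar on the approximate eigenvectors of a segment. It is essential that the constant does not depend on the segment.

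\begin{Proposition}\label{scalar}
Let $y$ be a self-adjoint *-polynomial in $Z$, let $\eps>0$, and let $h_0$ be a real function on $(0,1]$ which tends to $\infty$ at $0$. There is a constant $C$ with the following property. If $e$ is a nonzero segment, $|\lambda|\leq\|Z\|$ and $h_{e,\lambda}\geq h_0$ on $(0,1]$, then
$$
\pm(eye-\alpha e)\leq\eps e+CX^*X
$$
for some real $\alpha$ with $|\alpha|\leq\|y\|$.
\end{Proposition}
\begin{proof}
It suffices to find $\delta>0$, independent of $(e,\lambda)$, such that
$$
|\langle yb,b\rangle-\langle yb',b'\rangle|\leq\eps
$$
for all unit vectors $b,b'\in e\mathcal H$ with $\|Xb\|,\|Xb'\|\leq\delta$. One then takes $C=2\|y\|/\delta^2$ and $\alpha=\langle yb,b\rangle$ for one such $b$, or $\alpha=0$ if there is none.

Suppose that there is no such $\delta$. Choose counterexamples with $\delta\to0$ and form the ultraproduct of the corresponding spaces $e\mathcal H$. Consider the expressions built from $X$, $X^*$, the resolvents $H,\Ht$ for all $s>0$, and the compressions to $e$ of *-polynomials in $Z$. This class is preserved by $\partial$. For each expression $w$, the operators $w$ and $D(w)=D(1)w-\partial_1w$ are bounded along the sequence, so they act on the ultraproduct.

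We keep the same symbols, except that we write $1$ for $e$ and $y$ for $eye$, and we replace $\tau$ by its limit. Relations \eqref{rel1}--\eqref{derivatives} remain valid, and $h_0(s)\leq h(s)\leq s^{-2/3}$. We will reach a contradiction by showing that $\langle yb,b\rangle$ is the same for all unit vectors $b$ in $\mathcal K=\ker X$.

{\it Step 1. The operators $-D(R^*)/h$ converge strongly, as $s\to0$, to the projection onto $\mathcal K$.}
Write $D_s=D(R^*)$. By \eqref{derivatives}, $\widehat{R^*}=-\|R\|_2^2R^*$. So \eqref{rel2} gives $\|D_s\|^2\leq h+2h\|D_s\|$, and hence $\|D_s\|\leq2h+1$. Since $R^*=\Ht X$, relation \eqref{rel1} gives $D_s=D(\Ht)X-h$. Thus $D_s=-h$ on $\mathcal K$.

On the other hand, $D_sX^*=D(w)$, where $w=1-s\Ht$. Here $\widehat w=\tau(sw\Ht)R^*$ and $0\leq\tau(sw\Ht)\leq1$. Therefore
$$
\|D_sX^*\|^2\leq1+2\|D_s\|\leq4h+3 .
$$
Since $h\to\infty$, the operators $D_s/h$ are uniformly bounded for small $s$ and tend to zero on the range of $X^*$, which is dense in $\mathcal K^\perp$.

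{\it Step 2. For every expression $w$, the operator $D(w)$ acts on $\mathcal K$ as a scalar.}
Put $K=sH=1-RX$, $\chi(s)=\tau(wR)$ and $\beta=s\chi'(s)=-\tau(wKR)$. By \eqref{rel1},
$$
D(wK)b=(D(w)+\chi(s))b\qquad\text{for }b\in\mathcal K .
$$
By \eqref{derivatives}, $\partial(Kw^*)=-R\otimes Kw^*+K\partial w^*$, and hence
$$
\widehat{wK}=\bar\beta\,wK+(\partial_{wK^2}w^*)^* .
$$
We have $\tau(K^2)\leq sh\leq s^{1/3}$. So the last summand is a linear combination of finitely many fixed expressions with coefficients $O(s^{1/3})$, and also $\|wK\|_2^2=O(s^{1/3})$. Completing the square in \eqref{rel2}, we obtain
$$
\|D(wK)-\beta\|^2\leq|\beta|^2+C_ws^{1/3}.
$$
For a unit vector $b\in\mathcal K$, let $\phi(s)=\|(D(w)+\chi(s))b\|^2$. The last inequality, applied to $b$, says that $\phi-s\phi'\leq C_ws^{1/3}$, or $(\phi/s)'\geq-C_ws^{-5/3}$. Integrating from $s$ to $1$, we get
$$
\phi(s)\leq s\phi(1)+\tfrac32C_ws^{1/3}.
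$$
Hence $\chi(s)$ has a limit as $s\to0$, and $D(w)b=-\chi(0+)b$.

{\it Step 3.}
By \eqref{rel1}, $D_sy=D(R^*y)+\partial_{R^*}y$. The norm of the last summand is $O(\|R\|_2)=O(h^{1/2})$. By Step 1, every unit vector $b\in\mathcal K$ satisfies
$$
\langle yb,b\rangle=-\lim_{s\to0}h^{-1}\langle D_syb,b\rangle=-\lim_{s\to0}h^{-1}\langle D(R^*y)b,b\rangle .
$$
By Step 2, applied to $w=R^*y$ for each fixed $s$, the right-hand side does not depend on $b$.
\end{proof}

To use this proposition we need to know that $Z$ is nearly a scalar on a segment whose measure is carried by a small disc. For general operators this is false, as nilpotent operators show.

\begin{Lemma}\label{disc}
Let $e$ be a segment such that $\nu_e$ is carried by the disc $|z-\lambda|\leq r$, where $r>0$ and $|\lambda|\leq\|Z\|$. Then
$$
\|e(Z-\lambda)e\|_2^2\leq Cr^{6/5}\tau(e)^{1/2},
$$
where $C$ depends only on $\|Z\|$.
\end{Lemma}
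\begin{proof}
We work in $e\M e$ and put $p=3/5$. By Corollary \ref{bounds}(1), the spectral projection of $|X-z|^2$ for $[0,s]$ has trace at most $2s^{1/3}$, for every $z\in\C$. Hence $X-z$ has an affiliated inverse, and $\tau(|X-z|^{-p})$ is bounded by an absolute constant.

Let $Y=(X/2r)^N$, where $N\in\mathbb N$. We have
$$
(1-z^NY)^{-1}=\frac1N\sum_{\omega^N=1}(1-\omega zX/2r)^{-1},
$$
and $\tau(|\cdot|^p)$ is subadditive \cite{FK}. It follows that the operators $Y_z=Y(1-zY)^{-1}=z^{-1}((1-zY)^{-1}-1)$ satisfy $\tau(|Y_z|^p)\leq C_rN$ for $|z|=1$. For $t>0$, the function
$$
\tau\log(|1-zY|^2+t|Y|^2)=2\tau\log|1-zY|+\tau\log(1+t|Y_z|^2)
$$
is subharmonic in $z$ by (B6). The Brown measure of $Y$ lies in the open unit disc, so the first summand on the right has mean zero on the unit circle. Thus $\tau\log(1+t|Y|^2)$ is at most the mean of $\tau\log(1+t|Y_z|^2)$ over that circle. Integrating against $t^{-1-p/2}dt$, we get $\tau(|Y|^p)\leq C_rN$. Therefore
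$$
\tau(|X^N|)\leq C_rN\big(\|X\|^{1-p}(2r)^p\big)^N .
$$
Consequently, the series $\sum_{N\geq0}z^{-N-1}X^N$ converges to $(z-X)^{-1}$ in $L^1$, uniformly on the circle $|z|=r_1$, where $r_1=2(2\|Z\|)^{1-p}(2r)^p$.

For $z$ on this circle, form $H$ and $R$ from $X-z$ instead of $X$. By \eqref{derivatives}, $H$ is an eigenvector of $D(X^*)=D(1)X^*$ with eigenvalue $-\tau(X^*R)$. Hence $|\tau(X^*R)|\leq\tau(e)^{1/2}\|X\|$. As $s\to0$, the operators $R=(1-sH)(X-z)^{-1}$ tend to $(X-z)^{-1}$ in $L^1$. We conclude that
$$
\Big|\sum_{N\geq0}z^{-N-1}\tau(X^*X^N)\Big|\leq\tau(e)^{1/2}\|X\|\qquad\text{for }|z|=r_1 .
$$
The Cauchy estimate for the coefficient of $z^{-2}$ gives $\|X\|_2^2\leq r_1^2\tau(e)^{1/2}\|X\|$.
\end{proof}

The last lemma of this section shows that a small segment becomes almost orthogonal to its former position when it is moved past a segment with a large resolvent.

\begin{Lemma}\label{move}
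Let $q\leq q'\leq q''$ be invariant projections such that $e=q'-q$ and $f=q''-q'$ are nonzero. Let $u\leq e+f$ be a projection such that $q+u$ is invariant. If $h=h_{e,\lambda}(s)$ satisfies $2\|Z\|\tau(f)^{1/2}\leq sh$, then
$$
\tau(fu)\leq\frac8h\big(\tau(u)+s^{-1}\|u(Z-\lambda)u\|_2^2\big).
$$
\end{Lemma}
\begin{proof}
This time we use the derivation with $\partial Z=e\otimes f$. Let $X=e(Z-\lambda)e$ and $Y=eZf$, so that $\partial Y=e\otimes f$ and $\partial X=\partial Y^*=0$. Let $w\in e\M e$ be a real polynomial in $XX^*$. By \eqref{rel1},
$$
D(w)wY=D(w^2Y)+\tau(w^2)f .
$$
Both $\widehat w$ and $\widehat{w^2Y}$ vanish. So \eqref{rel2} gives, for $b\in f\mathcal H$,
$$
\tau(w^2)\|b\|\leq\|w\|_2\|wYb\|+\|w^2Y\|_2\|b\| .
$$
By continuity, this holds for $w=\Ht^{1/2}$. In that case $\tau(w^2)=h$ and $\|w^2Y\|_2\leq s^{-1}\|Z\|\tau(f)^{1/2}\leq h/2$. Hence $Y^*\Ht Y\geq hf/4$.

Since $q+u$ is invariant and $eq=0$, we have $(X+Y)u=e(Z-\lambda)u=eu(Z-\lambda)u$. Using $\|\Ht^{1/2}X\|\leq1$ and $\|\Ht\|\leq s^{-1}$, we obtain
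\[
\tfrac h4\tau(fu)\leq\|\Ht^{1/2}Yu\|_2^2\leq2\tau(u)+2s^{-1}\|u(Z-\lambda)u\|_2^2 .\qedhere
\]
\end{proof}

\section{Colorings and the lattice of invariant projections}

\begin{Definition}
A {\it square of level} $l$ is a half-open dyadic square in $\C$ of side $2^{-l}$. A {\it coloring of level} $l$ is a Borel function $\gamma:\C\to[0,1]$ such that
$$
\mu(S\cap\{\gamma\leq t\})=t\mu(S)
$$
for all $t\in[0,1]$ and all squares $S$ of level $l$. Since $\mu$ has no atoms, we can fix a coloring $\gamma_k$ of level $k$ for each $k\in\mathbb N$.
\end{Definition}

\begin{Remark}\label{measure}
We record three facts from measure theory.
\begin{enumerate}
\item
A coloring of level $k$ is also a coloring of every lower level, and $\mu|_{\{\gamma_k\leq t\}}\to t\mu$ weakly.
\item
If $0\leq\nu_k,\nu_k'\leq\mu$ and $\nu_k-\nu_k'\to0$ weakly, then $\nu_k(S)-\nu_k'(S)\to0$ for every Borel set $S$, because continuous functions are dense in $L^1(\mu)$.
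\item
For $\mu$-almost every $\lambda$,
$$
\Psi_s(\lambda):=\int\frac{d\mu(z)}{|z-\lambda|^2+s}\longrightarrow\infty\qquad\text{as }s\to0 .
$$
Indeed, a finite limit implies that $\mu\{|z-\lambda|\leq r\}=o(r^2)$, whereas the derivative of the Lebesgue measure with respect to $\mu$ is finite $\mu$-almost everywhere.
\end{enumerate}
\end{Remark}

\begin{Proposition}\label{weak}
Let $q_k,q_k'\in\Lat_\M(Z)$ be such that $\nu_{q_k}-\nu_{q_k'}\to0$ weakly. Then $\tau(y(q_k-q_k'))\to0$ for every $y\in W^*(Z)$.
\end{Proposition}
\begin{proof}
We can assume that $y$ is a self-adjoint *-polynomial in $Z$. Let $0<\eps<1/2$. By Remark \ref{measure}, for fixed $t>0$ and $\mu$-almost every $\lambda$, the integral of $|z-\lambda|^{-2}$ over $\{\gamma_k\leq t\}$ with respect to $\mu$ tends to infinity with $k$. For each $j\geq1$ choose $k_j$ such that this integral, with $t=\eps2^{-j}$, exceeds $j$ outside a set of measure $2^{-j}$. The set $E=\bigcup_j\{\gamma_{k_j}\leq\eps2^{-j}\}$ satisfies $\mu(E)\leq\eps$ and $\int_E|z-\lambda|^{-2}d\mu(z)=\infty$ for $\mu$-almost every $\lambda$. By Egorov's theorem, there is a Borel set $\Lambda\subset\supp\mu\setminus E$ with $\mu(\Lambda)\geq1-2\eps$ such that
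$$
h_0(s^3):=\inf_{\lambda\in\Lambda}\int_E\frac{d\mu(z)}{|z-\lambda|^2+s}-3\longrightarrow\infty\qquad\text{as }s\to0 .
$$
Let $C$ be the constant given by Proposition \ref{scalar} for $y$, $\eps$ and $h_0$.

Let $S_1,\ldots,S_N$ be the nonempty intersections of $\Lambda$ with the squares of level $l$, so that $N=O(4^l)$, and pick $\lambda_j\in S_j$. For invariant projections $q,q'$, put
$$
Q_j=\bigvee_{i<j}(q'\wedge P(S_i))\vee\bigvee_{i>j}(q\wedge P(S_i)),
$$
$$
u_j=Q_j\vee(q\wedge P(S_j))-Q_j,\qquad u_j'=Q_j\vee(q'\wedge P(S_j))-Q_j .
$$
By (B1)--(B3), the segments $u_j$ and $u_j'$ have measures $\nu_q|_{S_j}$ and $\nu_{q'}|_{S_j}$. Since $Q_j+u_j'=Q_{j+1}+u_{j+1}$, we have
$$
q\wedge P(\Lambda)-q'\wedge P(\Lambda)=\sum_{j=1}^N(u_j-u_j').
$$

The segment $e=1-Q_j$ satisfies $\nu_e\geq\mu|_E$, so $h_{e,\lambda_j}\geq h_0$ by Corollary \ref{bounds}(2). Let $\alpha_j$ be the number given by Proposition \ref{scalar}. Since $Q_j+u_j$ is invariant, $e(Z-\lambda_j)eu_j=u_j(Z-\lambda_j)u_j$. Hence
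$$
|\tau(yu_j)-\alpha_j\nu_q(S_j)|\leq\eps\tau(u_j)+C\|u_j(Z-\lambda_j)u_j\|_2^2 .
$$
The same holds for $u_j'$ and $q'$, with the same $\alpha_j$. By Lemma \ref{disc} and the Cauchy--Schwarz inequality, the sum over $j$ of the squared norms is $O(2^{-6l/5}N^{1/2})=O(2^{-l/5})$. Altogether,
$$
|\tau(y(q-q'))|\leq(4\|y\|+2)\eps+C'2^{-l/5}+\|y\|\sum_{j=1}^N|\nu_q(S_j)-\nu_{q'}(S_j)|,
$$
where $C'$ does not depend on $q,q',l$. Take $q=q_k$ and $q'=q_k'$. Let $k\to\infty$, using Remark \ref{measure}(2), then $l\to\infty$, and finally $\eps\to0$.
\end{proof}

In particular, if the measures $\mu|_{B_k}$ converge weakly, then the projections $P(B_k)$ converge weakly in $L^2(W^*(Z))$, and the limit depends only on the limit measure. We now show that such limits are again projections. The argument is modelled on the Efron--Stein inequality.

\begin{Proposition}\label{strong}
For every $t\in[0,1]$, the projections $P(\{\gamma_k\leq t\})$ converge in $\|\cdot\|_2$ to an invariant projection $P_t\in W^*(Z)$ with $\nu_{P_t}=t\mu$.
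\end{Proposition}
\begin{proof}
For a coloring $\gamma$, put
$$
\Gamma(\gamma)=\int_0^1P(\{\gamma\leq t\})\,dt .
$$
The projections in the integral increase with $t$ and have trace $t$. Hence $\Gamma(\gamma)$ is uniformly distributed on $[0,1]$, and $P(\{\gamma\leq t\})$ is its spectral projection for $[1-t,1]$. In particular, $\|\Gamma(\gamma)\|_2^2=1/3$. By Proposition \ref{weak}, the operators $\Gamma(\gamma_k)$ have a weak limit $a$.

It suffices to prove that $\|a\|_2^2\geq1/3$. The convergence then holds in $\|\cdot\|_2$. The spectral projections converge as well, since the limit distribution has no atoms, and $\nu_{P_t}=t\mu$ by Corollary \ref{bounds}.

{\it Step 1: the influence of one square.}
Fix $A\geq4$ and choose $s\in(0,1]$ with $\mu\{\Psi_s\geq2A^2\}\geq1-1/A$. Let $S_1,\ldots,S_N$ be the squares of level $l$ which have positive measure. Call $S_j$ good if it contains a point $\lambda_j\in\supp\mu$ with $\Psi_s(\lambda_j)\geq2A^2$. The other squares have total measure at most $1/A$. For a coloring $\gamma$ of level $l$, put
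$$
q_j(t)=P(\{\gamma\leq t\}\setminus S_j),\qquad u_j(t)=P(\{\gamma\leq t\}\cup S_j)-q_j(t).
$$
Let $d_j$ be the supremum of $\|\int_0^1u_j(t)dt\|_2$ over all such $\gamma$. The operator $\Gamma(\gamma)-\int q_j(t)dt$ lies between $0$ and $\int u_j(t)dt$. Hence
\begin{equation}\label{influence}
\|\Gamma(\gamma)-\Gamma(\gamma')\|_2\leq2d_j
\end{equation}
whenever two colorings of level $l$ agree outside $S_j$.

Let $S_j$ be good and let $t'-t\geq1/A$. The measure of the segment $e=q_j(t')-q_j(t)$ gives mass $(t'-t)\mu(S_i)$ to each $S_i$ with $i\neq j$. Moreover, $\max_i\mu(S_i)\to0$ as $l\to\infty$. By Corollary \ref{bounds}(2), for all $l$ larger than a bound depending only on $s$ and $\mu$,
$$
h_{e,\lambda_j}(s^3)\geq(t'-t)\Psi_s(\lambda_j)-4\geq A .
$$
For large $l$ we can therefore apply Lemma \ref{move}, with $s^3$ in place of $s$, to $f=u_j(t')$ and $u=u_j(t)$. Both segments have measure $\mu|_{S_j}$. Together with Lemma \ref{disc} this gives
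$$
\tau(u_j(t)u_j(t'))\leq\frac8A\big(\mu(S_j)+Cs^{-3}2^{-6l/5}\mu(S_j)^{1/2}\big).
$$
If $|t-t'|<1/A$ or $S_j$ is not good, we use the trivial bound $\mu(S_j)$. Integrating over $t,t'$ and summing over $j$, we get
$$
\sum_jd_j^2\leq\frac{11}{A}+C's^{-3}2^{-l/5}.
$$
Fix $l$ so large that the right-hand side is at most $12/A$.

{\it Step 2: changing the squares one at a time.}
For $k_1,\ldots,k_N\geq l$, let $\gamma$ be the coloring equal to $\gamma_{k_j}$ on $S_j$ for each $j$, and to $0$ elsewhere. By Proposition \ref{weak}, $\Gamma(\gamma)$ has a weak limit $a_j=a_j(k_1,\ldots,k_j)$ as $k_{j+1},\ldots,k_N$ tend jointly to infinity. Here $a_0=a$ and $a_N=\Gamma(\gamma)$, and $a_j\to a_{j-1}$ weakly as $k_j\to\infty$. By \eqref{influence}, $\|a_j-a_{j-1}\|_2\leq2d_j$. We can therefore choose $k_1,k_2,\ldots,k_N$ successively so that
$$
\|a_j\|_2^2\leq\|a_{j-1}\|_2^2+4d_j^2+\frac1{NA}.
$$
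Summing over $j$ gives $1/3\leq\|a\|_2^2+49/A$, and $A$ is arbitrary.
\end{proof}

\begin{Theorem}\label{main}
Let $Z$ be regular in $\M$ and let $\mu$ be its Brown measure.
\begin{enumerate}
\item
For every measure $\nu$ with $0\leq\nu\leq\mu$ there is exactly one $q\in\Lat_\M(Z)$ with $\nu_q=\nu$. This projection, denoted by $q(\nu)$, belongs to $W^*(Z)$.
\item
The map $\nu\mapsto q(\nu)$ is a lattice isomorphism onto $\Lat_\M(Z)$. It is a homeomorphism with respect to the weak topology and $\|\cdot\|_2$.
\item
Every $q(\nu)$ is a limit in $\|\cdot\|_2$ of Haagerup--Schultz projections. In every faithful normal representation of $\M$, the hyperinvariant subspaces of $Z$ are exactly the ranges of the projections $q(\nu)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Write $\nu=\phi\mu$, where $0\leq\phi\leq1$. If $\phi=\sum t_i1_{B_i}$ is a simple function, with disjoint sets $B_i$, put
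$$
q(\nu)=\bigvee_i(P_{t_i}\wedge P(B_i)).
$$
This is an invariant projection in $W^*(Z)$. It has measure $\nu$ by Proposition \ref{strong}, (B2) and (B3), and it increases with $\phi$. For general $\phi$, take an increasing sequence of simple functions converging to $\phi$, and let $q(\nu)$ be the supremum of the corresponding projections. It has measure $\nu$ by Corollary \ref{bounds}.

Let $q\in\Lat_\M(Z)$ and $\nu=\nu_q$. Proposition \ref{weak}, applied to constant sequences and to $y=q(\nu)$, gives $\tau(q\,q(\nu))=\tau(q(\nu))=\tau(q)$. Hence $q=q(\nu)$, which proves (1).

If $\nu_k\to\nu$ weakly, then $q(\nu_k)\to q(\nu)$ weakly by Proposition \ref{weak}. Since the limit is a projection, the convergence holds in $\|\cdot\|_2$. The inverse map is continuous by Corollary \ref{bounds} and preserves order by (B1). Next, let $\phi_k$ be equal to $\nu(S)/\mu(S)$ on each square $S$ of level $k$ with $\mu(S)>0$, and to $0$ elsewhere. The restrictions of $\mu$ to $\{\gamma_k\leq\phi_k\}$ converge weakly to $\nu$, and so
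$$
q(\nu)=\lim_{k\to\infty}P(\{\gamma_k\leq\phi_k\})
$$
in $\|\cdot\|_2$. This formula shows that $q(\nu)$ increases with $\nu$, which completes the proof of (2).

The same formula shows that $q(\nu)$ is hyperinvariant, since strong limits of hyperinvariant projections are hyperinvariant. Conversely, the projection onto a hyperinvariant subspace commutes with $W^*(Z)'$, so it belongs to $\Lat_\M(Z)$.
\end{proof}

\begin{Corollary}
The conclusions of Theorem \ref{main} hold in the following cases:
\begin{enumerate}
\item
$Z=\zeta(g)$ and $\M=W^*(Z)$, taken in the GNS representation of the limit trace, where $g\in L^\infty([0,1]^2)$ and $\operatorname{ess\,inf}|g|>0$;
\item
$Z=x+\sqrt t\,c$ and $\M=W^*(x,c)$, where $t>0$, $c$ is a circular operator *-free from $x$, and $x$ is a limit in *-moments of a norm-bounded sequence of deterministic matrices of growing size.
\end{enumerate}
\end{Corollary}
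\begin{proof}
In case (1), let $Z_n$ have independent centered complex Gaussian entries, where the variance of the $(i,j)$ entry is $1/n$ times the mean of $|g|^2$ over the corresponding cell of side $1/n$. By the Wick formula, the expected *-moments are, up to $o(1)$, the sums of integrals over colored noncrossing pair partitions described in \cite[Section 5]{L} (see also \cite{Sh}), computed for these step profiles. The step profiles are uniformly bounded and converge to $|g|^2$ in $L^1$, so the limits are the *-moments of $\zeta(g)$. Comparison with $\|g\|_\infty G$ and Gaussian concentration show that the norms are bounded with probability tending to one and that the convergence holds in probability.

In case (2), take $Z_n=x_n+\sqrt t\,G$, where $x_n$ are the given matrices, and use asymptotic freeness \cite{V1} and concentration. In both cases $Z$ is regular in $\M$ by Example \ref{examples}(1) and Remark \ref{generators}(1).
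\end{proof}

\begin{Remark}
We add two observations.
\begin{enumerate}
\item
For regular $Z$, the projections $P(\{\gamma_k\leq1/2\})$ and $P(\{\gamma_k>1/2\})$ both converge to $q(\mu/2)$. In particular, the angle between them tends to zero. By \cite[Corollary 4.9]{DK}, no regular operator is spectral in the sense of Dunford.
\item
The lower bound on $|g|$ cannot simply be omitted. If $g$ is the characteristic function of $[0,1/2]\times[1/2,1]$, then $Z=\zeta(g)$ satisfies $Z^2=0$. All spectral projections of $ZZ^*$ for subsets of $(0,\infty)$ are then invariant, and many of them have the same measure.
\end{enumerate}
\end{Remark}

\section{Invariant subspaces of random matrices}

For an invariant projection $q$ of an $n\times n$ matrix, $\nu_q$ is the counting measure of the eigenvalues of the restriction, divided by $n$. Let $d_{\rm BL}$ denote the bounded Lipschitz distance between finite measures.

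\begin{Theorem}\label{matrices}
For any $\kappa,B,\eps>0$ there are $\delta>0$ and $n_0$ with the following property. If $W$ is a $\kappa$-regular matrix of size $n\geq n_0$, then, with probability at least $1-\eps-\PP(\|W\|>B)$, both statements below hold:
\begin{enumerate}
\item
any two invariant projections $q,q'$ of $W$ with $d_{\rm BL}(\nu_q,\nu_{q'})<\delta$ satisfy $\|q-q'\|_2\leq\eps$;
\item
for every projection $q\in M_n(\C)$ with $\|(1-q)Wq\|_2<\delta$ there is an invariant projection $q'$ of $W$ with $\|q-q'\|_2\leq\eps$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Suppose not. Along some sequence $n\to\infty$ there are then numbers $\delta_n\to0$, $\kappa$-regular matrices $Z_n$, and events $\Omega_n$ of probability at least $\eps/2$, on which $\|Z_n\|\leq B$, the eigenvalues are distinct, and one and the same statement fails with $\delta=\delta_n$. Put
$$
\Delta_n(s)=\int_{|\lambda|\leq B+1}\tr\log(1+s|Z_n-\lambda|^{-2})\,d^2\lambda .
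$$
By Lemma \ref{wegner}, the expectations of $\sum_{j\geq1}2^{j/4}\Delta_n(2^{-j})$ are bounded. After removing events of probability at most $\eps/4$, we have $\Delta_n(2^{-j})\leq C2^{-j/4}$ on $\Omega_n$ for all $j$ and $n$.

The same bound holds for the restriction of $Z_n$ to any invariant subspace, because its resolvent is a restriction of the resolvent of $Z_n$. This has the following consequence. Suppose that, for a sequence of outcomes in $\Omega_n$, the projections $q_n$ are invariant and $(Z_n,q_n)$ converges in *-moments to $(Z,q)$. Then the logarithmic potentials of $\nu_{q_n}$ converge in $L^1$ on the disc $|\lambda|\leq B+1$ to that of $\nu_q$, and hence
\begin{equation}\label{convergence}
\nu_{q_n}\longrightarrow\nu_q\qquad\text{weakly.}
\end{equation}

We also need a compactness argument. Suppose that a tuple of random projections of fixed length is given on $\Omega_n$. The possible joint *-distributions of this tuple and $Z_n$ lie in a compact metric space. Cover that space by $n$ balls whose radii tend to zero with $n$. Choose a ball which carries probability at least $\PP(\Omega_n)/n$, shrink $\Omega_n$ accordingly, and pass to a subsequence along which the centers converge. The GNS construction and Remark \ref{generators}(1) give a limit tuple which generates an algebra $\M$, and the limit $Z$ of $Z_n$ is regular in $\M$. This procedure can be applied repeatedly.

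If (1) fails, apply it to a measurable choice of counterexamples $q_n,q_n'$. The limits $q,q'$ are invariant, they satisfy $\nu_q=\nu_{q'}$ by \eqref{convergence}, and $\|q-q'\|_2\geq\eps$. This contradicts Theorem \ref{main}.

If (2) fails, apply it to a measurable choice of counterexamples $q_n$. The limit $q$ is invariant, so $\nu_q\leq\mu$. By \eqref{convergence}, the eigenvalue distributions of $Z_n$ converge to $\mu$, uniformly on $\Omega_n$. Selecting the appropriate proportion of eigenvalues in each cell of a slowly refining partition into $\mu$-continuity sets, we obtain invariant projections $q_n'$ with $\nu_{q_n'}\to\nu_q$, uniformly on $\Omega_n$. Apply the procedure again, now to $(q_n,q_n')$. The limits are invariant projections with the same measure, at distance at least $\eps$, which again contradicts Theorem \ref{main}.
\end{proof}

\begin{Corollary}
Let $Z_n$ be $\kappa$-regular matrices with $\PP(\|Z_n\|>B)\to0$, where $\kappa$ and $B$ are fixed. Give each eigenvalue of $Z_n$ one of two colors, independently and with equal probabilities. Let $q_n$ and $q_n'$ be the orthogonal projections onto the spans of the eigenvectors of the two colors. Then $q_n\wedge q_n'=0$ and $q_n\vee q_n'=1$ almost surely, but
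$$
\|q_n-q_n'\|_2\longrightarrow0
$$
in probability.
\end{Corollary}
\begin{proof}
The first assertion holds because the eigenvalues are almost surely distinct. The integral of a bounded function with respect to $\nu_{q_n}-\nu_{q_n'}$ has mean zero and variance $O(1/n)$. By the Arzel\`a--Ascoli theorem on the disc $|z|\leq B$, it follows that $d_{\rm BL}(\nu_{q_n},\nu_{q_n'})\to0$ in probability. It remains to apply Theorem \ref{matrices}(1).
\end{proof}

\end{document}
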